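# One Induction Suffices: A Short Proof of the $\sqrt n$ Regret Bound for On-line Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts prices to $n$ buyers whose valuations are drawn independently from an unknown demand curve. Kleinberg and Leighton proved that when the curve is drawn from a certain fixed family, any pricing strategy almost surely fails to achieve regret $o(\sqrt n)$.

We give a short proof of this theorem. Its core is an induction on the number of buyers, in which each step applies the two-term Cauchy–Schwarz inequality once. The proof never forms the distribution of the sales history, and it uses no relative entropy, Fisher information or hypothesis testing. It also gives a stronger conclusion: the curves in the family on which a strategy has regret $o(\sqrt n)$ form a countable set.

## 1 Introduction

In an on-line posted-price auction, a seller with unlimited supply quotes a price in $[0,1]$ to each of $n$ buyers in turn, and learns only whether the buyer accepts. We assume that the valuations are independent samples from one unknown distribution. The seller's *regret* is the expected revenue she loses by not knowing that distribution.

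Kleinberg and Leighton [10] showed that regret $O(\sqrt{n\log n})$ is attainable when expected revenue has a unique, non-degenerate, interior maximum as a function of price, and that regret $o(\sqrt n)$ is not. They identify the lower bound as their main contribution. It says more than a minimax bound, because the hard demand curve is drawn once, from a family $\{D_t: 0.3\le t\le 0.4\}$ that depends on neither $n$ nor the strategy. The family is defined in Section 2.2.1. Write $R_t(\mathcal S,n)$ for the regret of strategy $\mathcal S$ on $n$ buyers with demand curve $D_t$.

**Theorem 1.1** ([10], Theorem 3.9). *Let $\mathcal S$ be any randomized pricing strategy, which may be told $n$ in advance. If $t$ is uniform in $[0.3,0.4]$, then with probability one*
$$\limsup_{n\to\infty} R_t(\mathcal S,n)/\sqrt n>0 .$$

Countable sets have measure zero, so Theorem 1.1 follows from the next statement, which is the one we prove.

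**Theorem 1.2.** *There is an absolute constant $c_0>0$ such that, for every such $\mathcal S$,*
$$\limsup_{n\to\infty} R_t(\mathcal S,n)/\sqrt n\ \ge\ c_0$$
*for all but countably many $t\in[0.3,0.4]$.*

The proof consists of Section 2.2.3 and an elementary check of two inequalities for the curves $D_t$ (Appendix A). It relies on no outside result.

The rest of the paper is supplementary. Section 2.2.4 proves the extension to general demand-curve models that is sketched in [10]. Section 2.3 shows that countably many exceptions can occur. It also records the standard proof of the upper bound, so that both halves of [10, Theorem 1.2] are covered.

### 1.1 Related work

The proof in [10] bounds the Fisher information of the sales history by the regret. It then compares the likelihoods of histories under nearby curves, using a fourth-order Taylor expansion and martingale estimates. It finishes by packing translates of the exceptional set into the parameter interval. We take from that paper the family of curves and the principle that informative prices are costly. The two conditions in Section 2.2.1 are finite-difference counterparts of properties 1–3 of its Lemma 3.1, and we prove them afresh.

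The simplest earlier route to a $\sqrt n$ pricing bound that we know is the two-point argument of Broder and Rusmevichientong [3]; see [5] for a recent use. It has three steps:

- bound the Kullback–Leibler divergence between two distributions of histories, using the chain rule;
- turn a low-regret strategy into a test between the two curves;
- bound the error of that test by the Bretagnolle–Huber inequality.

Keskin and Zeevi [9] use the van Trees inequality instead. These results are stated as minimax bounds for each horizon, so a further argument is needed to reach Theorem 1.1. The two-point method would give our Corollary 2.3 with other constants. Lemma 2.2 replaces all three of its steps by a calculation about a single buyer. Dai, Lin and Slivkins [7] recently proved almost-sure lower bounds for a different family, built by nesting two-point constructions at many scales.

Our ingredients have precedents. The quantity in (2) below is the classical Bhattacharyya, or Hellinger, affinity of two coins. Brown and Low [4] use Cauchy–Schwarz to trade off the risks of an estimator at two parameters. Following a product of two values through a protocol recalls Kitaev's coin-flipping bound (see [1]). Vovk [12] proved that the points of superefficiency of an estimator are countable, by fitting the sample size to the distance between parameters, and our last step is that idea applied to regret. We have not found the induction of Lemma 2.2, or the countability statement for pricing, in earlier work.

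## 2 Random valuations

### 2.1 Preliminaries

The *demand curve* of a random valuation $v\in[0,1]$ is $D(x)=\Pr(v\ge x)$. Offering price $x$ to one buyer loses
$$r_D(x)=\max_y\, yD(y)-xD(x)\ \ge 0$$
in expectation, compared with the best price.

A deterministic strategy for $n\ge1$ buyers is a binary tree $T$ of depth $n$. It consists of a first price $x$ and two trees $T_1,T_0$ of depth $n-1$, followed after an acceptance and a rejection respectively. Its regret $R_D(T)$ is $n\max_y yD(y)$ minus its expected revenue. The tree of depth $0$ has regret $0$. Since buyers are independent,
$$R_D(T)=r_D(x)+D(x)\,R_D(T_1)+(1-D(x))\,R_D(T_0). \tag{1}$$
In particular $R_D(T)\ge0$.

A randomized strategy $\mathcal S$ specifies, for each $n$, a probability distribution on trees of depth $n$. No consistency between different $n$ is required. Its regret $R_D(\mathcal S,n)$ is the average of $R_D(T)$. Regret against the best fixed price in hindsight is at least as large, so our lower bounds apply to it as well. When $D=D_t$ we write $r_t$ and $R_t$.

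### 2.2 Lower bound

#### 2.2.1 The family of demand curves

For $t\in[0.3,0.4]$ and real $x$, put
$$\tilde D_t(x)=\max\Big\{1-2x,\ \frac{2t-x}{7t^2},\ \frac{1-x}{2}\Big\}.$$
The curves of [10] are $D_t(x)=\mathbf E\,\tilde D_t(x+Z)$ for $x\in[0,1]$, where $Z$ has a fixed smooth even density supported on $[-0.01,0.01]$.

We need only two properties of these curves. Let $c>0$. Call a family of demand curves, indexed by a bounded interval, *$c$-admissible* if the following hold for all parameters $s\ne t$ and all prices $x$. With
$$\delta=|s-t|,\qquad g=r_s(x)+r_t(x),\qquad a=D_s(x),\qquad b=D_t(x),$$

1. $g\ge c\,\delta^2$;
2. $(a-b)^2\le \dfrac{\delta^2 g}{4c}\,\min\{b,1-b\}$.

The first condition says that no price suits both curves. The second says that a price which separates the curves is costly under at least one of them.

**Lemma 2.1.** *The family $\{D_t\}$ is $10^{-6}$-admissible. Moreover, $xD_t(x)$ has its unique maximum at $x=t$, with negative second derivative there.*

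The calculation is in Appendix A.

#### 2.2.2 Outline of the proof

Fix two curves whose parameters differ by $\delta$, and measure regret in units of $c/\delta^2$. We follow the product $(1+R_s)(1+R_t)$ from the leaves of the tree to the root.

By (1), each step averages over two subtrees and then adds the cost of one price. The two curves average with different weights, so averaging may shrink the product. Condition 2 says that the cost of the price repays this loss twice over, and condition 1 says that the surplus is at least $\delta^4/2$. After $n\approx2\delta^{-4}$ steps the product has doubled, which forces regret of order $\delta^{-2}$, that is, of order $\sqrt n$.

Thus every pair of curves has a horizon at which the strategy does badly on one of them. Closer pairs have later horizons. So the curves on which the strategy does well from a given horizon onward are separated from one another.

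#### 2.2.3 Proof of the lower bound

Fix a $c$-admissible family.

**Lemma 2.2.** *Let $\delta=|s-t|>0$ and $\lambda=\delta^2/c$. Every tree $T$ of depth $n$ satisfies*
$$\big(1+\lambda R_s(T)\big)\big(1+\lambda R_t(T)\big)\ \ge\ m_n:=\min\{2,\ 1+n\delta^4/2\}.$$

*Proof.* For $n=0$ both sides equal $1$. Let $n\ge1$, let $x$ be the first price of $T$, and define $g,a,b$ as above. Write $\bar a=1-a$ and $\bar b=1-b$. We first note that
$$\Big(\sqrt{ab}+\sqrt{\bar a\bar b}\Big)^2=1-\Big(\sqrt{a\bar b}-\sqrt{\bar ab}\Big)^2\ \ge\ 1-\frac{\lambda g}{4}. \tag{2}$$
Indeed, the subtracted square vanishes if $a=b$. Otherwise it equals $(a-b)^2/(\sqrt{a\bar b}+\sqrt{\bar ab})^2$. This denominator is at least $a\bar b+\bar ab\ge\min\{b,\bar b\}$, so condition 2 gives (2).

Put $A_i=1+\lambda R_s(T_i)$ and $B_i=1+\lambda R_t(T_i)$, and let
$$A=aA_1+\bar aA_0\ge1,\qquad B=bB_1+\bar bB_0\ge1 .$$
By induction $A_iB_i\ge m_{n-1}$. Cauchy–Schwarz, (2) and $m_{n-1}\le2$ give
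$$AB\ \ge\ \Big(\sqrt{ab\,A_1B_1}+\sqrt{\bar a\bar b\,A_0B_0}\Big)^2\ \ge\ m_{n-1}\Big(1-\frac{\lambda g}4\Big)\ \ge\ m_{n-1}-\frac{\lambda g}2 .$$
By (1), the product in the lemma equals
$$\big(A+\lambda r_s(x)\big)\big(B+\lambda r_t(x)\big)\ \ge\ AB+\lambda g\ \ge\ m_{n-1}+\frac{\lambda g}2 .$$
Condition 1 says that $\lambda g\ge\delta^4$, so this is at least $m_n$. $\square$

**Corollary 2.3.** *If $n\ge2\delta^{-4}$, every randomized strategy satisfies $R_s(\mathcal S,n)+R_t(\mathcal S,n)>0.8\,c/\delta^2$.*

*Proof.* Two positive numbers with product at least $2$ have sum at least $2\sqrt2$. Hence $\lambda(R_s(T)+R_t(T))\ge2\sqrt2-2>0.8$ for every tree of depth $n$. Average over $T$. $\square$

**Theorem 2.4.** *For every $c$-admissible family and every randomized strategy $\mathcal S$, all but countably many $t$ satisfy $R_t(\mathcal S,n)>c\sqrt n/5$ for infinitely many $n$.*

*Proof.* The exceptional set is the union over $N\ge1$ of the sets
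$$X_N=\{t:\ R_t(\mathcal S,n)\le c\sqrt n/5\ \text{ for all } n\ge N\}.$$
Suppose that $s,t\in X_N$ and $0<\delta=|s-t|\le N^{-1/4}$. The integer $n=\lceil2\delta^{-4}\rceil$ satisfies $N\le n\le4\delta^{-4}$. Therefore
$$R_s(\mathcal S,n)+R_t(\mathcal S,n)\le 2c\sqrt n/5\le0.8\,c/\delta^2,$$
contradicting Corollary 2.3. So distinct points of $X_N$ are more than $N^{-1/4}$ apart, and $X_N$ is finite. $\square$

Together with Lemma 2.1, this proves Theorem 1.2 with $c_0=2\cdot10^{-7}$, and hence Theorem 1.1. The uniform distribution in Theorem 1.1 may be replaced by any distribution without atoms.

#### 2.2.4 General demand-curve models

Section 3.2.6 of [10] sketches an extension to spaces of demand curves that carry a measure-preserving flow. It follows by applying Theorem 2.4 along each orbit.

**Lemma 2.5.** *Let $\{D_t\}$ be any family of demand curves indexed by a compact interval $I$, and let $f_t(x)=xD_t(x)$. Suppose that:*

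- *(i) the map $(t,x)\mapsto D_t(x)$ is $C^2$ on $I\times[0,1]$;*
- *(ii) $f_t$ has a unique maximizer $x_t$, with $0<x_t<1$ and $f_t''(x_t)<0$;*
- *(iii) $dx_t/dt$ never vanishes, and $f_t(x_t)$ does not depend on $t$;*
- *(iv) $|\partial_tD_t|\le\gamma\min\{D_t,1-D_t\}$ for some constant $\gamma$.*

*Then the family is $c$-admissible for some $c>0$.*

The proof is in Appendix B.

Now let $\mathcal D\subset C^4([0,1])$ be a compact set of demand curves with a Borel probability measure $\mu$. Let $U\subseteq\mathcal D\times\mathbb R$ be an open set containing $(D,0)$ for almost every $D$, and let $\phi:U\to\mathcal D$ be a Borel map. Assume that:

- $\mu(\phi(X,t))=\mu(X)$ for every Borel set $X$ with $X\times\{t\}\subseteq U$;
- the family $t\mapsto\phi(D,t)$ satisfies (i)–(iv) on every compact interval where it is defined.

The flows axiomatized in [10] meet these assumptions.

**Theorem 2.6.** *For every randomized strategy $\mathcal S$, the set $E=\{D\in\mathcal D: R_D(\mathcal S,n)=o(\sqrt n)\}$ has $\mu(E)=0$.*

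*Proof.* By (1), $R_D(T)$ is Lipschitz in $D$ for the supremum norm, with a constant depending only on the depth of $T$. So $R_D(\mathcal S,n)$ is continuous in $D$, and $E$ is Borel.

The sets $V_\eta=\{D:\{D\}\times[-\eta,\eta]\subseteq U\}$ are open, and $\mu(V_\eta)\to1$ as $\eta\to0$. For each $D\in V_\eta$, Lemma 2.5 and Theorem 2.4 show that $\phi(D,t)\in E$ for only countably many $t\in[-\eta,\eta]$. By Fubini's theorem there is a $t\in[-\eta,\eta]$ for which $X=\{D\in V_\eta:\phi(D,t)\notin E\}$ has measure $\mu(V_\eta)$. The set $\phi(X,t)$ has the same measure and misses $E$. Hence $\mu(E)\le1-\mu(V_\eta)$ for every $\eta>0$. $\square$

### 2.3 Upper bounds

We use Hoeffding's inequality [8]: the mean of $m$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

The first result shows that the exceptional set in Theorem 1.2 can contain any prescribed countable set. It uses an enumeration device in the manner of Cover [6].

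**Proposition 2.7.** *For the family of Section 2.2.1 and any $t_1,t_2,\ldots\in[0.3,0.4]$, one strategy has $R_{t_j}(\mathcal S,n)=O(n^{1/3})$ for each $j$.*

*Proof.* By Step 1 and identity (4) of Appendix A, the map $t\mapsto D_t(0.28)$ is injective. Offer $0.28$ to the first $m=\lceil n^{1/3}\rceil$ buyers. Find the least $i$ for which $D_{t_i}(0.28)$ is within $m^{-1/3}$ of the observed acceptance rate, and offer $t_i$ to all remaining buyers. If there is no such $i$, offer any price.

Suppose the true parameter is $t_j$. Only finitely many parameters precede it, so for large $n$ this rule selects the optimal price $t_j$ except with probability $2e^{-2m^{1/3}}$. The regret is then at most $m+2ne^{-2m^{1/3}}$. $\square$

The next result is included for completeness, with no claim of novelty. As in [10], it applies the upper-confidence-bound method of [2] to a grid of prices.

**Theorem 2.8** ([10], Theorem 3.14). *There is a strategy with the following property. If $f(x)=xD(x)$ has a unique maximizer $x^*\in(0,1)$ and $f''(x^*)<0$, its expected regret is $O(\sqrt{n\log n})$, even against the best fixed price in hindsight.*

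*Proof.* Write $r=r_D$. There are constants $C_1,C_2>0$ with
$$C_1(x-x^*)^2\le r(x)\le C_2(x-x^*)^2 .$$
Near $x^*$ this is Taylor's theorem. Elsewhere $r$ is bounded away from zero, because $f$ is upper semicontinuous and its maximizer is unique.

Let $K=\lceil(n/\log n)^{1/4}\rceil$, and offer each of $1/K,2/K,\ldots,1$ once. Afterwards, offer the grid price that maximizes its average revenue so far plus $\sqrt{2\log n/m}$, where $m$ is the number of times it has been offered.

Except with probability $2Kn^{-3}$, every such average stays within $\sqrt{2\log n/m}$ of the corresponding value of $f$. In that case $x$ is offered for an $(m+1)$-st time, with $m\geq1$, only if
$$r(x)\le C_2/K^2+\sqrt{8\log n/m}.$$
Prices with $r(x)\le2C_2/K^2$ cost $O(n/K^2)$ in total. Any other grid price has $|x-x^*|>1/K$ and is offered at most $1+32\log n/r(x)^2$ times. These prices together cost $O(K+K^2\log n\sum_{j\ge1}j^{-2})$. Both totals are $O(\sqrt{n\log n})$, and the exceptional event contributes $O(1)$.

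Finally, the best fixed price in hindsight earns at most $nf(x^*)+n\sup_x|\hat D(x)-D(x)|$, where $\hat D$ is the empirical demand curve of the $n$ buyers. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that this supremum exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. So the second term has expectation $O(\sqrt n)$. $\square$

## References

[1] A. Ambainis, H. Buhrman, Y. Dodis, and H. Röhrig. Multiparty quantum coin flipping. In *Proc. 19th IEEE Conference on Computational Complexity*, 2004.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60:965–980, 2012.

[4] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

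[5] J. Chai, Y. Duan, J. Fan, and K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

[6] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1:862–871, 1973.

[7] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62:1142–1167, 2014.

[10] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for on-line posted-price auctions. In *Proc. 44th IEEE Symposium on Foundations of Computer Science*, 2003. Numbering refers to the full version of April 17, 2007.

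[11] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

[12] V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24:73–86, 2009.

## A Proof of Lemma 2.1

Write $\tilde D_t=\max\{L_t,M\}$, where $L_t(y)=(2t-y)/(7t^2)$ and $M(y)=\max\{1-2y,(1-y)/2\}$. All three lines have slopes in $[-2,-\frac12]$. Direct expansion gives
$$yL_t(y)=\frac{1-(1-y/t)^2}{7},\qquad yM(y)\le\frac18\quad(y\ge0), \tag{3}$$
$$L_s(y)-L_t(y)=\frac{t-s}{7st}\Big[\Big(1-\frac ys\Big)+\Big(1-\frac yt\Big)\Big]. \tag{4}$$
Call a price $x$ *near* $t$ if $|1-x/t|\le0.3$, and *far* from $t$ otherwise.

**Step 1: condition 1.** Suppose $x$ is near $t$. Every $y$ within $0.01$ of $x$ has $|1-y/t|\le\frac13$, so $yL_t(y)\ge\frac8{63}>yM(y)$ by (3). Hence $D_t(x)=\mathbf E\,L_t(x+Z)=L_t(x)$.

Suppose $x$ is far from $t$. The slope bounds give $\frac12\big(\tilde D_t(x+z)+\tilde D_t(x-z)\big)\le\tilde D_t(x)+\frac34|z|$. Since $Z$ is symmetric, $D_t(x)\le\tilde D_t(x)+0.0075$. By (3),
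$$xD_t(x)\le\max\Big\{\frac{0.91}7,\frac18\Big\}+0.0075<\frac17-\frac1{200}.$$

So the maximum of $xD_t(x)$ is $1/7$, attained only at $x=t$, and
$$r_t(x)=\frac{(1-x/t)^2}{7}\ \text{ if $x$ is near $t$},\qquad r_t(x)>\frac1{200}\ \text{ if $x$ is far from $t$}. \tag{5}$$
This proves the second sentence of the lemma. In both cases $r_t(x)\ge(x-t)^2/200$, and therefore $g\ge\delta^2/400$.

**Step 2: extreme prices.** By (4), every $t\in[0.3,0.4]$ satisfies
$$L_t(0.11)\le L_{0.3}(0.11)<0.78=M(0.11),\qquad L_t(0.59)\le L_{0.4}(0.59)<0.205=M(0.59).$$
Comparing slopes, $\tilde D_t(y)$ equals $1-2y$ for $y\le0.11$ and $(1-y)/2$ for $y\ge0.59$. Thus $D_t(x)$ equals $1-2x$ on $[0,0.1]$ and $(1-x)/2$ on $[0.6,1]$. On these intervals $a=b$, and condition 2 is trivial.

On $[0.1,0.6]$, monotonicity gives $0.2\le b\le0.8$. With $c=10^{-6}$, it therefore suffices to show that $(a-b)^2\le50000\,\delta^2g$.

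**Step 3: condition 2.** Note that $7st\ge0.63$. If $x$ is near both $s$ and $t$, then (4), (5) and $(u+v)^2\le2(u^2+v^2)$ give
$$(a-b)^2\le\frac{14\,\delta^2g}{0.63^2}\le36\,\delta^2g .$$
Otherwise $g>1/200$ by (5). For $y\in[-0.01,1.01]$ the bracket in (4) is at most $4.8$ in absolute value, so
$$|\tilde D_s(y)-\tilde D_t(y)|\le|L_s(y)-L_t(y)|\le8\delta.$$
Averaging over $y=x+Z$ gives $(a-b)^2\le64\,\delta^2\le12800\,\delta^2g$. $\square$

## B Proof of Lemma 2.5

The maximizer $x_t$ is continuous in $t$ because it is unique. It is $C^1$ by (ii) and the implicit function theorem. By (iii) it is monotone, with $|x_s-x_t|\ge\alpha\delta$ for some $\alpha>0$. Taylor's formula gives $r_t(x)=(x-x_t)^2w(t,x)$, where
$$w(t,x)=-\int_0^1(1-u)\,f_t''\big(x_t+u(x-x_t)\big)\,du .$$
The function $w$ is continuous on $I\times[0,1]$, and positive by (ii). So $w\ge\beta$ for some $\beta>0$, and
$$g\ \ge\ \beta\big((x-x_s)^2+(x-x_t)^2\big)\ \ge\ \beta\alpha^2\delta^2/2. \tag{6}$$

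Put $q_t=\min\{D_t,1-D_t\}$. We have $D_t(x_t)>0$, since $f_t(x_t)>f_t(0)=0$. We also have $D_t(x_t)<1$, since otherwise $x_t$ would be an interior maximizer of $D_t$, giving $f_t'(x_t)=1$. By compactness there is an $\eta>0$ such that $q_t(x)\ge\eta$ whenever $|x-x_t|\le\eta$.

Differentiating the constant $f_t(x_t)$ shows that $\partial_tD_t$ vanishes at $x_t$. By (i), it follows that $|\partial_tD_t(x)|\le C|x-x_t|$ for some constant $C$. Use this bound when $|x-x_t|\le\eta$, and use (iv) otherwise. With $C'=\max\{C,\gamma\}/\eta$, we obtain
$$|\partial_tD_t(x)|\le C'\,|x-x_t|\,q_t(x)\qquad\text{for all }t,x. \tag{7}$$

Let $u$ lie between $s$ and $t$. Then $x_u$ lies between $x_s$ and $x_t$, so $|x-x_u|\le\sqrt{g/\beta}$ by (6). Also $q_u(x)\le e^{\gamma|I|}q_t(x)$, by (iv) and Grönwall's inequality applied to $D_u(x)$ and to $1-D_u(x)$. Integrating (7) between $s$ and $t$ gives
$$|a-b|\le C'e^{\gamma|I|}\,\delta\,\sqrt{g/\beta}\ \min\{b,1-b\}.$$
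Squaring gives condition 2, and (6) gives condition 1, for all sufficiently small $c$. $\square$
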